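# The Minimax Cost of Learning with Growing Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can a learner track the best available predictor while its feature set grows? Agarwal, Beygelzimer, Hsu, Langford and Telgarsky bounded the expected excess loss of stochastic gradient descent by $O(\kappa/T)$, where $\kappa$ is the condition number. We show that doubling their step size improves this to $O(\log(3\min\{\kappa,T\})/T)$, also with high probability and also for nonsmooth losses. Over general strongly convex objectives, no first-order learner does better. We obtain this by determining the minimax rate for every weighting of the comparators.

## 1 Introduction

A linear learner can gain approximation power by adding features during training. Each addition moves the optimum, and a late feature leaves little time to learn its weight. How much of the improvement offered by new features can the final predictor collect?

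Agarwal et al. [1] gave an answer in their analysis of adaptive polynomial expansions. Let $f$ be $\lambda$-strongly convex and $\kappa\lambda$-smooth, with stochastic gradients bounded by $G$. Let $u_t$ be any predictor that uses only the features available in round $t$. Their result is that stochastic gradient descent (SGD) with step size $1/(\lambda(t+1))$ satisfies

$$
\mathbb E\left[f(w_{T+1})-\frac{\sum_{t=1}^T(t+2)f(u_t)}{\sum_{t=1}^T(t+2)}\right]\le\frac{\kappa\,G^2}{2\lambda(T+1)}. \tag{1}
$$

This is their Theorem 2, and their main Theorem 1 is its specialization to regularized linear prediction. The bound charges nothing for movement of the comparators, but the factor $\kappa$ is costly. It excludes the hinge loss, and at the usual regularization level $\lambda\approx T^{-1/2}$ the bound does not tend to zero. They also left open whether a $1/T$ rate holds with high probability.

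We prove three results.

1. With the step size doubled, $\kappa$ in (1) can be replaced by a constant times $\ln(3\min\{\kappa,T+1\})$. Confidence $1-\delta$ adds only a multiple of $\ln(1/\delta)$ to this factor (Theorem 1).
2. This rate is optimal among all first-order learners. More generally, for any comparator weights and any $\kappa\in[1,\infty]$, we determine the minimax expected excess and its minimax quantiles up to universal constants (Theorem 2).
3. The step size has to change. With the original one, both the high-probability $1/T$ rate and the logarithmic bound are false (Proposition 3).

**Related work.** The closest result is (1), and we know of no later improvement of it. General shifting regret bounds [15] allow adversarial losses, but pay for the path length of the comparators. Sieve SGD [14] enlarges its basis on a prescribed schedule and is analyzed under Sobolev assumptions on the regression function.

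With a fixed feature set, the rate $G^2/(\lambda T)$ is attainable without smoothness [8, 9]. The last iterate of SGD with standard steps loses a factor $\log T$ [7, 13], and high-probability bounds appear in [7, 11]. De Feo [5] recently showed that every predetermined, horizon-free schedule loses this factor. Those lower bounds concern the last iterate of SGD, and averaging or knowledge of $T$ avoids them. Our logarithm applies to every learner, including one that knows $T$ and the arrival time of each feature.

Our upper bounds use a Moreau envelope as a potential. Davis and Drusvyatskiy [4] did so with a fixed parameter. A parameter proportional to the remaining step sizes is due to Grimmer and Shen [6] and to Condat and Richtárik [3], who treat a fixed convex problem. We combine their potential with strong convexity and with the observation that it cannot increase when features are added.

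Our lower bounds use the standard devices of hidden sign vectors [2], resisting oracles [12], and maxima of affine functions adapted to an SGD trajectory [7]. The new element is a construction that hides improvements at all time scales simultaneously, within a single bound on the gradient norm.

## 2 Learning with growing feature sets

This section states the results and explains the ideas behind them. All proofs are in Appendix A.

### 2.1 Algorithm and benchmark

Let $f:\mathbb R^n\to\mathbb R$ be $\lambda$-strongly convex and $\kappa\lambda$-smooth, where $\kappa=\infty$ means that no smoothness is assumed. Let $S_1\subseteq S_2\subseteq\cdots$ be sets of coordinates, identified with the subspaces they span. We write $[\cdot]_S$ for restriction to $S$, and $\mathbb E_t$ for expectation given the history before round $t$. The set $S_t$ may be any function of this history, which covers the expansion rules of [1].

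The algorithm starts at $w_1=0$. In round $t$ it receives a restricted stochastic gradient $g_t\in S_t$ and updates

$$
w_{t+1}=w_t-\eta_tg_t,\qquad\text{where }\ \mathbb E_tg_t\in[\partial f(w_t)]_{S_t}. \tag{2}
$$

For a probability vector $p=(p_1,\dots,p_T)$, define the *excess*

$$
\mathcal E_p(w):=f(w)-\sum_{t=1}^Tp_tf_t^\star,\qquad f_t^\star:=\min_{u\in S_t}f(u).
$$

An upper bound on $\mathcal E_p$ holds simultaneously against all comparator sequences $u_t\in S_t$. The benchmark in (1) corresponds to $p_t\propto t+2$.

### 2.2 A logarithmic bound for regularized objectives

The motivating objective is

$$
f(w)=\mathbb E\,\ell(\langle w,xy\rangle)+\tfrac\lambda2\|w\|^2, \tag{3}
$$

where $\ell$ is convex and $1$-Lipschitz and $\|xy\|\le X$.

**Theorem 1.** *Run (2) with $\eta_t=2/(\lambda(t+1))$, and suppose $\|g_t\|\le G$ almost surely for all $t$. Fix $T\ge1$, let $p_t\propto t+2$, and put $K=\min\{\kappa,T+1\}$. Then*

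$$
\mathbb E\,\mathcal E_p(w_{T+1})\le\frac{5G^2\ln(3K)}{2\lambda(T+1)}.
$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E_p(w_{T+1})\le\frac{G^2\big(6\ln(3K)+4\ln(1/\delta)\big)}{\lambda(T+1)}.
$$

*For the objective (3) with sample subgradients, one may take $G=2X$. If also $\ell''\le1$, one may take $\kappa=1+X^2/\lambda$.*

In the setting of [1, Theorem 1], where $D$ bounds the norms of iterates and comparators, the expected bound therefore improves from

$$
\frac{(X^2+\lambda)(X+\lambda D)^2}{2\lambda^2(T+1)}\qquad\text{to}\qquad\frac{10X^2\ln(3+3X^2/\lambda)}{\lambda(T+1)}.
$$

For $X=1$ and $\lambda=T^{-1/2}$, the first expression is bounded away from zero and the second is $O(\log T/\sqrt T)$. The step size is the one used for averaged SGD in [10]. It requires no knowledge of $T$, $\kappa$, $G$ or $\delta$.

### 2.3 Optimal rates for all comparator weights

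An *$(X,\lambda,\kappa)$-problem* consists of an objective, feature sets and a gradient oracle as in Section 2.1, subject to two conditions:

- $f=h+\frac\lambda2\|\cdot\|^2$, with $h$ convex and $X$-Lipschitz;
- $\|g_t-\lambda w_t\|\le X$ almost surely, for every query $w_t\in S_t$.

The objective (3) with sample subgradients is an example. A *learner* is any rule, possibly randomized, that chooses queries $w_t\in S_t$, observes $g_t$, and outputs $\hat w\in S_T$ after $T$ rounds.

The difficulty of a benchmark depends on the weight it gives to recent rounds. Let $q_m$ be the total weight of the last $m$ rounds under $p$, with $q_m=1$ for $m\ge T$. Put $\psi(q)=\min\{q,\kappa q^2\}$, with $\psi(0)=0$, and define

$$
R:=\sum_{m=1}^\infty\frac{\psi(q_m)}{m^2},\qquad V:=\max_{m\ge1}\ q_m\min\left\{1,\frac{\ln(1/\delta)}m\right\}.
$$

**Theorem 2.** *There are universal constants $0<c<C$ such that the following hold for all $T$, $p$, $X,\lambda>0$, $\kappa\in[1,\infty]$ and $\delta\in(0,1/16)$.*

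*(i) There are step sizes, depending only on $p$ and $\lambda$, for which (2) satisfies*

$$
\mathbb E\,\mathcal E_p(w_{T+1})\le\frac{CX^2}\lambda R,\qquad\Pr\left[\mathcal E_p(w_{T+1})>\frac{CX^2}\lambda(R+V)\right]\le\delta
$$

*on every $(X,\lambda,\kappa)$-problem.*

*(ii) For every learner, each of the inequalities*

$$
\mathbb E\,\mathcal E_p(\hat w)\ge\frac{cX^2}\lambda R,\qquad\Pr\left[\mathcal E_p(\hat w)\ge\frac{cX^2}\lambda(R+V)\right]>\delta
$$

*holds on some $(X,\lambda,\kappa)$-problem whose feature sets are announced in advance.*

*(iii) If $\kappa=\infty$ and the learner is deterministic, the first inequality in (ii) holds even with an oracle that returns exact values and subdifferentials of $f|_{S_t}$.*

For $p_t\propto t+2$ we have $m/T\le q_m\le2m/T$ when $m\le T$. Hence

$$
R\asymp\frac1T+\sum_{m\le T}\min\left\{\frac1{mT},\frac\kappa{T^2}\right\}\asymp\frac{\ln(3K)}T,\qquad V\asymp\min\left\{1,\frac{\ln(1/\delta)}T\right\}.
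$$

So the expected bound of Theorem 1 is minimax optimal, and so is its tail bound for $e^{-T}\le\delta<1/16$. The formula also shows when the logarithm disappears. For example, the tapered weights $p_t\propto t(T+1-t)$ have $q_m\asymp(m/T)^2$ for $m\le T$, and thus $R\asymp1/T$ for every $\kappa$.

The lower bound releases one block of features $2^k$ rounds before the end, for each $k$. Take $X=\lambda=1$. Block $k$ offers an improvement of order $2^{-k}$ in a hidden direction, and the objective penalizes movement that is poorly aligned with that direction. The learner can then collect only a small multiple of $2^{-k}/\kappa$, whereas the benchmark in (1) collects a fraction of about $2^k/T$ of the improvement. Every scale with $T/\kappa\le2^k\le T$ therefore contributes order $1/T$ to the excess.

These lower bounds use high-dimensional objectives from the general class treated in [1, Theorem 2]. We do not claim that the logarithm is necessary in the narrower model of (3) with i.i.d. sample gradients.

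### 2.4 Why the step size is doubled

**Proposition 3.** *Run (2) with the original step size $\eta_t=1/(\lambda(t+1))$, and let $p_t\propto t+2$.*

*(a) There is an objective of the form (3), with $\ell\ge0$, $\ell''\le1$ and $\lambda=1$, for which sample gradients and one expansion after round $T/2$ give*

$$
\sqrt T\,\mathcal E_p(w_{T+1})\to N(0,1/128)
$$

*in distribution along even $T$.*

*(b) For every square $T\ge9$, there is a $(2,1,\infty)$-problem with exact subgradients on which $\mathcal E_p(w_{T+1})\ge(\sqrt T-2)/(16T)$.*

The high-probability question of [1] thus has a negative answer for the original step size and a positive answer for twice that step size. Part (b) shows that the original step size also fails the expected bound of Theorem 1.

## Appendix A: Proofs

### A.1 A bound for general step sizes

All our upper bounds follow from one statement.

**Theorem 4.** *Run (2) with deterministic $\alpha_t:=\lambda\eta_t\in[0,1]$, where $\alpha_1=1$ and $\alpha_T>0$. Suppose $\|g_t\|\le G$ almost surely for $t\le T+1$. Fix $\epsilon\ge0$ with $\epsilon+1/\kappa>0$, and define*

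$$
\pi_t=\alpha_t\prod_{s=t+1}^T(1-\alpha_s),\qquad A_t=\sum_{s=t+1}^T\alpha_s,\qquad B=\frac\epsilon4+\sum_{t=1}^T\frac{\pi_t\alpha_t}{A_t+\epsilon+2/\kappa}.
$$

*Then $\pi$ is a probability vector and $\mathbb E\,\mathcal E_\pi(w_{T+1})\le G^2B/\lambda$. For any $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E_\pi(w_{T+1})\le\frac{G^2}\lambda\left(\frac94B+2\tau\ln\frac1\delta+2\sum_{t:\pi_t>\tau}\pi_t\right).
$$

*Proof.* The sum of the $\pi_t$ telescopes to $1-\prod_t(1-\alpha_t)=1$. For $w\in S$, define

$$
F_{S,\gamma}(w)=\min_{u\in S}\left\{f(u)+\frac{\|u-w\|^2}{2\gamma}\right\},\qquad F_{S,0}(w)=f(w).
$$

Enlarging $S$ cannot increase this quantity. For $1\le t\le T+1$, set

$$
\gamma_t=\frac{A_{t-1}+\epsilon}{2\lambda},\qquad\Phi_t=F_{S_t,\gamma_t}(w_t),\qquad\bar g_t=\mathbb E_tg_t.
$$

Fix $t\le T$, so that $\gamma_t>0$. Let $z$ attain the minimum defining $\Phi_t$, and let $v_t=(w_t-z)/\gamma_t$. Both are determined before $g_t$ is drawn, and

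$$
\Phi_t=f(z)+\frac{\gamma_t}2\|v_t\|^2.
$$

The vectors $v_t$ and $\bar g_t$ are subgradients of $f|_{S_t}$ at $z$ and $w_t$ respectively. Strong convexity gives $\langle\bar g_t-v_t,w_t-z\rangle\ge\lambda\|w_t-z\|^2$ and $f(z)-f_t^\star\le\|v_t\|^2/(2\lambda)$. Equivalently,

$$
\langle\bar g_t,v_t\rangle\ge(1+\lambda\gamma_t)\|v_t\|^2\ge2\lambda(\Phi_t-f_t^\star). \tag{4}
$$

In particular, $\|v_t\|\le G$.

Write $\beta=\kappa\lambda$ and $\gamma'=\gamma_{t+1}=\gamma_t-\eta_t/2$. For every $e\in S_t$,

$$
F_{S_t,\gamma'}(z+\gamma'v_t+e)\le f(z)+\frac{\gamma'}2\|v_t\|^2+\langle v_t,e\rangle+\frac{\|e\|^2}{2(\gamma'+1/\beta)}. \tag{5}
$$

If $\gamma'=0$, then $\beta<\infty$ and (5) is the smoothness inequality. If $\gamma'>0$ and $\beta<\infty$, substitute $u=z+e/(1+\beta\gamma')$ in the minimum and apply smoothness at $z$. If $\beta=\infty$, substitute $u=z$.

Now $w_{t+1}=z+\gamma'v_t+e$ for $e=-\eta_t(g_t-v_t/2)$. Define

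$$
Z_t=\|g_t-v_t/2\|^2,\qquad\mathrm{dev}_t=\langle v_t,\bar g_t-g_t\rangle-\tfrac14\|v_t\|^2.
$$

Since $S_{t+1}\supseteq S_t$, inequality (5) gives

$$
\Phi_{t+1}\le\Phi_t-\eta_t\left(\langle v_t,\bar g_t\rangle-\tfrac12\|v_t\|^2\right)+\eta_t\,\mathrm{dev}_t+\frac{\eta_t^2Z_t}{2(\gamma'+1/\beta)}.
$$

By (4), the expression in parentheses is at least $\frac12\langle v_t,\bar g_t\rangle\ge\lambda(\Phi_t-f_t^\star)$. Therefore

$$
\Phi_{t+1}\le(1-\alpha_t)\Phi_t+\alpha_tf_t^\star+\frac{\alpha_t}\lambda\left(\mathrm{dev}_t+\frac{\alpha_tZ_t}{A_t+\epsilon+2/\kappa}\right).
$$

At the final point, the subgradient inequality for $\bar g_{T+1}$ shows that $\Phi_{T+1}\ge f(w_{T+1})-\gamma_{T+1}G^2/2$. Unrolling the recursion, with $\alpha_1=1$, yields

$$
\lambda\,\mathcal E_\pi(w_{T+1})\le\frac{\epsilon G^2}4+\sum_{t=1}^T\frac{\pi_t\alpha_tZ_t}{A_t+\epsilon+2/\kappa}+\sum_{t=1}^T\pi_t\,\mathrm{dev}_t. \tag{6}
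$$

We have $\mathbb E_t\mathrm{dev}_t\le0$. By (4), also

$$
\mathbb E_tZ_t=\mathbb E_t\|g_t\|^2-\langle\bar g_t,v_t\rangle+\tfrac14\|v_t\|^2\le G^2.
$$

This proves the expected bound.

For the tail bound, note that $Z_t\le9G^2/4$ and $\mathrm{dev}_t\le2G^2$. Since $|\langle v_t,g_t\rangle|\le G\|v_t\|$, Hoeffding's lemma gives

$$
\mathbb E_te^{s\,\mathrm{dev}_t}\le\exp\left(\left(\frac{s^2G^2}2-\frac s4\right)\|v_t\|^2\right)\le1\qquad\text{for }0\le s\le\frac1{2G^2}.
$$

Here the negative drift absorbs the variance, in the spirit of [7, 11]. Take $s=\pi_t/(2G^2\tau)$ in each round with $\pi_t\le\tau$. Iterated conditioning and Markov's inequality give

$$
\sum_{t:\pi_t\le\tau}\pi_t\,\mathrm{dev}_t\le2G^2\tau\ln(1/\delta)
$$

with probability at least $1-\delta$. Bound the remaining $\mathrm{dev}_t$ by $2G^2$ and substitute in (6). ∎

We use two elementary facts to apply Theorem 4.

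**Fact A.** If every suffix of rounds has at least as much weight under $\pi$ as under $p$, then $\mathcal E_p\le\mathcal E_\pi$. This follows by summation by parts, because $f_t^\star$ is nonincreasing.

**Fact B.** On an $(X,\lambda,\kappa)$-problem with all $\alpha_t\in[0,1]$, we may take $G=2X$. Indeed,

$$
\lambda w_{t+1}=(1-\alpha_t)\lambda w_t-\alpha_t(g_t-\lambda w_t),
$$

so $\lambda\|w_t\|\le X$ by induction.

### A.2 Proof of Theorem 1

Put $N=T+1$. For $\alpha_t=2/(t+1)$ we have

$$
\pi_t=\frac{2t}{TN},\qquad\pi_t\alpha_t\le\frac4{N^2},\qquad A_t\ge\frac{2(T-t)}N.
$$

The ratio $\pi_t/p_t\propto t/(t+2)$ is increasing, so Fact A applies. Choose $\epsilon=2/K-2/\kappa\in[0,2/N]$ and let $b=N/K\ge1$. By convexity of $1/x$,

$$
\sum_{j=0}^{T-1}\frac1{j+b}\le\int_{b-1/2}^{T+b-1/2}\frac{dx}x\le\ln\left(1+\frac{2T}b\right)\le\ln(3K).
$$

Consequently

$$
B\le\frac1{2N}+\frac{2\ln(3K)}N\le\frac{5\ln(3K)}{2N}.
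$$

Theorem 4 with $\tau=2/N=\max_t\pi_t$ gives both bounds. For the objective (3), Fact B gives $G=2X$, and $\ell''\le1$ makes $f$ $(X^2+\lambda)$-smooth. ∎

### A.3 Proof of Theorem 2(i)

**Regularizing the weights.** Set $Q_0=0$ and $Q_m=\max_{l\ge m}q_l(m/l)^2$ for $m\ge1$. Then $q_m\le Q_m\le1$, $Q_1>0$ and $Q_T=1$. The sequence $Q_m$ is nondecreasing, and $Q_m/m^2$ is nonincreasing. Hence

$$
Q_m-Q_{m-1}\le\frac{2Q_m}m\quad(m\ge1),\qquad Q_{m-1}\ge\frac{Q_m}4\quad(m\ge2). \tag{7}
$$

We have $\psi(aq)\le a\psi(q)$ for $a\in[0,1]$. Also $\psi(q_i)$ is nondecreasing in $i$, and $\sum_{i\ge l}i^{-3}\ge1/(2l^2)$. Thus

$$
\frac{\psi(Q_m)}{m^2}\le\max_{l\ge m}\frac{\psi(q_l)}{l^2}\le2\sum_{i\ge m}\frac{\psi(q_i)}{i^3}.
$$

Summing over $m$ gives

$$
\sum_{m\ge1}\frac{\psi(Q_m)}{m^2}\le2R. \tag{8}
$$

**The schedule.** Let $W_m=(1-Q_m)^2$. In round $t=T+1-m$, use

$$
\lambda\eta_t=\alpha_t=1-W_m/W_{m-1},
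$$

with $\alpha_t=1$ if $W_{m-1}=0$. Then $\alpha_1=1$, $\alpha_T>0$ and $\pi_t=W_{m-1}-W_m$. The last $m$ rounds have $\pi$-weight $1-W_m\in[Q_m,2Q_m]$, so Fact A applies.

From $\pi_t\le2(1-Q_{m-1})(Q_m-Q_{m-1})$ and $\alpha_s\ge\pi_s$ we obtain

$$
\pi_t\le\frac{4Q_m}m,\qquad\pi_t\alpha_t\le4(Q_m-Q_{m-1})^2,\qquad A_t\ge Q_{m-1}.
$$

Choose $\epsilon=\psi(Q_1)$. By (7), the summand of $B$ with index $m\ge2$ is at most

$$
\frac{16Q_m^2/m^2}{Q_m/4+2/\kappa}\le\frac{64\,\psi(Q_m)}{m^2}.
$$

The summand with $m=1$ is at most $4Q_1^2/(\psi(Q_1)+2/\kappa)\le4\psi(Q_1)$. So (8) gives $B\le128R$. By Theorem 4 and Fact B, the expected excess is at most $512X^2R/\lambda$.

**The tail bound.** Let $L=\ln(1/\delta)$. For $l\ge m$ we have $(m/l)^2\min\{1,L/m\}\le\min\{1,L/l\}$, and hence $Q_m\min\{1,L/m\}\le V$.

Take $\tau=4V/L$. Every round with $m>L$ has $\pi_t\le\tau$, and the other rounds have total weight at most $2Q_{\lfloor L\rfloor}\le2V$. Theorem 4 then bounds the excess by $4X^2(288R+12V)/\lambda$ with probability at least $1-\delta$. ∎

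### A.4 Proof of Theorem 2(ii)

Replacing $f(w)$ by $\lambda X^{-2}f(Xw/\lambda)$, we may assume $X=\lambda=1$. We index rounds backward by $m=T+1-t$.

**The objective.** Let $J=\lceil\log_2T\rceil$. Below, $k$ ranges over those indices in $\{0,\dots,J\}$ for which $r_k:=q_{2^k}>0$. For each $k$, create a block $w^k\in\mathbb R^d$ that is available exactly when $m\le2^k$. Put

$$
\rho_k=\min\{1,\kappa r_k\},\qquad\mu_k^2=2^{-10-k}\rho_k,\qquad\Lambda=\frac1{16}\sum_kr_k\mu_k^2.
$$

Grouping the series for $R$ into the ranges $2^{j-1}<m\le2^j$ gives

$$
R\le\sum_{j\ge0}2^{-j}\psi(q_{2^j})\le2\sum_{j=0}^J2^{-j}\psi(q_{2^j})=2^{15}\Lambda. \tag{9}
$$

The second inequality uses $\psi(q_{2^j})=1$ for $j\ge J$.

Define the Huber function

$$
H_k(x)=\max_{\|y\|\le\mu_k/2}\left\{\langle y,x\rangle-\frac{\|y\|^2}{2(\kappa-1)}\right\}.
$$

It is understood to be $0$ if $\kappa=1$ and $\mu_k\|x\|/2$ if $\kappa=\infty$. It is convex, $(\mu_k/2)$-Lipschitz and $(\kappa-1)$-smooth, and it vanishes at $0$.

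Draw independent uniform $\theta_k\in\{\pm1\}^d$, put $b_k=\mu_k\theta_k/\sqrt d$, and let

$$
h(w)=\sum_k\big(\langle b_k,w^k\rangle+H_k(w^k)\big),\qquad f(w)=h(w)+\tfrac12\|w\|^2.
$$

Then $f$ is $\kappa$-smooth, and $h$ is $1$-Lipschitz because $\sum_k\mu_k^2\le2^{-9}$. At $w^k=-b_k/2$, block $k$ contributes at most $-\mu_k^2/8$ to $f$. This block is available in rounds of total weight $r_k$, so

$$
\sum_tp_tf_t^\star\le-2\Lambda. \tag{10}
$$

**The oracle.** For $1\le m\le2^k$, set $\sigma_{k,m}^2=\frac1{16}\sqrt{m/2^k}$. A geometric sum and the bound $\sum_{m\le M}m^{-1/2}\le2\sqrt M$ give

$$
\sum_{k:2^k\ge m}\sigma_{k,m}^2\le\frac14,\qquad\sum_{m=1}^{2^k}\frac{\mu_k^2}{\sigma_{k,m}^2}\le\frac{\rho_k}{32}. \tag{11}
$$

The first inequality limits the noise in each round. The second limits the total information about each block.

Given $\theta$, let $Y_{k,m}\in\{\pm1\}^d$ have mutually independent entries with means $\theta_{k,i}\mu_k/\sigma_{k,m}$. In each available block, the oracle returns

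$$
w^k+\nabla H_k(w^k)+\sigma_{k,m}Y_{k,m}/\sqrt d,
$$

with the convention $\nabla H_k(0)=0$. This is unbiased, and $\|g_t-w_t\|\le1$ by (11).

**What the learner can infer.** The answers depend on $\theta$ only through the $Y$'s, so $\hat w$ is a function of the $Y$'s and the learner's private randomness. Conditional on these, the signs $\theta_{k,i}$ are independent. Write $\bar\theta_{k,i}$ and $\bar b_k$ for the posterior means.

Let $P_\pm$ be the probability mass functions of the observations of coordinate $(k,i)$ under the two signs. Summing over outcomes and using (11),

$$
\begin{aligned}
\mathbb E\bar\theta_{k,i}^2&=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\\
&=2-2\prod_{m\le\min\{2^k,T\}}\sqrt{1-\mu_k^2/\sigma_{k,m}^2}\le\frac{\rho_k}{16}.
\end{aligned}
$$

Within each block, the posterior means are i.i.d. and their law does not depend on $d$. By the law of large numbers, with probability tending to one as $d\to\infty$,

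$$
\|\bar b_k\|^2\le\mu_k^2\rho_k/8\quad\text{for every }k. \tag{12}
$$

On this event, $y=-(1-1/\kappa)\bar b_k$ is feasible in the definition of $H_k$. For $1<\kappa<\infty$ and every $x$, it follows that

$$
\begin{aligned}
\langle\bar b_k,x\rangle+H_k(x)+\frac{\|x\|^2}2&\ge\frac{\langle\bar b_k,x\rangle}\kappa+\frac{\|x\|^2}2-\frac{\kappa-1}{2\kappa^2}\|\bar b_k\|^2\\
&\ge-\frac{\|\bar b_k\|^2}{2\kappa}\ge-\frac{r_k\mu_k^2}{16}.
\end{aligned}
$$

The same lower bound holds for $\kappa=1$ by completing the square, and for $\kappa=\infty$ because the left side is nonnegative. Summing over blocks and using (10), on the event (12) we get

$$
\mathcal E_p(\hat w)\ge\Lambda+\langle b-\bar b,\hat w\rangle.
$$

We may assume $\|\hat w\|\le2$, since otherwise $f(\hat w)>0=f(0)$ and the output $0$ is better. Conditional independence of the signs then gives $\mathbb E\langle b-\bar b,\hat w\rangle^2\le1/d$. Thus $\mathcal E_p(\hat w)\ge\Lambda/2$ with probability tending to one, uniformly over learners.

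Moreover, $\mathcal E_p\ge-1/2$ always, by (10) and $f\ge-1/2$. For large $d$, therefore,

$$
\mathbb E\,\mathcal E_p(\hat w)\ge\Lambda/4,\qquad\Pr[\mathcal E_p(\hat w)\ge\Lambda/2]\ge1/2.
$$

Each inequality is an average over $\theta$, so each holds for some fixed $\theta$. With (9), this proves the expected lower bound and the $R$ part of the tail bound.

**The term $V$.** Choose $m\le T$ attaining the maximum that defines $V$, and let $\mu^2=\frac14\min\{1,\ln(1/\delta)/m\}$. Use a single coordinate, available in the last $m$ rounds, with $h(w)=\theta\mu w$ and $\theta\in\{\pm1\}$. The oracle returns $w+Y$, where $Y\in\{\pm1\}$ is a fresh variable with mean $\theta\mu$. This is a $(1,1,\kappa)$-problem for every $\kappa\ge1$.

Let $P_\pm$ now be the laws of these $m$ observations. For uniform $\theta$, the two-point testing bound and Cauchy–Schwarz give

$$
\begin{aligned}
\Pr[\theta\hat w\ge0]&\ge\tfrac12\sum\min\{P_+,P_-\}\ge\tfrac14\Big(\sum\sqrt{P_+P_-}\Big)^2\\
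&=\tfrac14(1-\mu^2)^m\ge\tfrac14e^{-2m\mu^2}\ge\tfrac14\sqrt\delta>\delta.
\end{aligned}
$$

On this event $f(\hat w)\ge0$, so $\mathcal E_p(\hat w)\ge q_m\mu^2/2=V/8$. Fix a sign for which the event has probability greater than $\delta$. Use this problem if $V\ge R$, and the preceding one otherwise. ∎

### A.5 Proof of Theorem 2(iii)

Keep the blocks and the parameters $\mu_k,\sigma_{k,m},\Lambda$ from Section A.4, with $\kappa=\infty$ and $d=2T+3$. Treat the output as a query with index $m=0$, and put $\sigma_{k,0}=\sigma_{k,1}$.

In block $k$ we will choose orthonormal vectors $e_{k,*}$ and $e_{k,m}$ for $0\le m\le\min\{2^k,T\}$. Define

$$
a_m=\sum_{k:2^k\ge m}\sigma_{k,m}e_{k,m}+\sum_{k:2^k<m}\mu_ke_{k,*},\qquad h(w)=\max_{0\le m\le T}\left\{\langle a_m,w\rangle+\frac{m\Lambda}T\right\}.
$$

By (11), $\|a_m\|\le1$.

Fix the vectors $e_{k,*}$ in advance. When the learner submits the query $w$ with index $m$, choose each $e_{k,m}$ orthogonal to all queries so far and to all previously chosen vectors. There are at most $2T+2$ constraints in each block, so this is possible.

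For this query, $\langle a_i,w\rangle=0$ whenever $i\le m$. The first sum in $a_i$ is orthogonal to $w$ by construction, and the second lies in blocks that are not yet available. The pieces with $i<m$ are therefore strictly below piece $m$ at $w$. Near $w$, the function $h$ is determined by $a_m,\dots,a_T$, which are already fixed. So the oracle can give exact answers consistent with the final objective.

The output satisfies $f(\hat w)\ge\langle a_0,\hat w\rangle=0$. On the other hand, the vector

$$
u^k=-\frac{\mu_k}2\left(e_{k,*}+\sum_m\frac{\mu_k}{\sigma_{k,m}}e_{k,m}\right)
$$

satisfies $\langle a_m,u^k\rangle=-\mu_k^2/2$ for every $m$, and $\|u^k\|^2\le\mu_k^2/2$ by (11). Summing these vectors over the available blocks gives

$$
f_t^\star\le\Lambda-\frac14\sum_{k\text{ available in round }t}\mu_k^2.
$$

Hence $\mathcal E_p(\hat w)\ge3\Lambda$, and (9) completes the proof. ∎

### A.6 Proof of Proposition 3

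In both parts $\lambda=1$, so the update reads $(t+1)w_{t+1}=tw_t-(g_t-w_t)$.

**Part (a).** Let $y=-1$. Let the single base variable $x$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Start with the feature $x$, and add $x^2$ after round $T/2$, as one expansion of the algorithm in [1] does.

Choose a nonnegative convex $C^2$ loss with $0\le\ell'\le1$, $\ell''\le1$, and $\ell(s)=s+4$ for $s\ge-2$. The iterates stay in $[-1,1]^2$, where

$$
f(w)=4-w^{(2)}/2+\|w\|^2/2.
$$

Thus $f_t^\star$ equals $4$ before the expansion and $4-\frac18$ afterward. Since $q_{T/2}=\frac34+O(1/T)$, the benchmark is $4-\frac3{32}+O(1/T)$.

The update gives

$$
(T+1)w_{T+1}^{(1)}=\sum_{t\le T}x_t,\qquad(T+1)w_{T+1}^{(2)}=\sum_{t>T/2}x_t^2.
$$

Put $\zeta=w_{T+1}^{(2)}-\frac14$. By the central limit theorem, $\sqrt T\zeta\to N(0,1/8)$ and $w_{T+1}^{(1)}=O_P(T^{-1/2})$. Substituting gives $\mathcal E_p(w_{T+1})=-\zeta/4+O_P(1/T)$, which proves (a).

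**Part (b).** Put $r=\sqrt T$, $N=T+1$ and $\mu=1/(2r)$. Write $w=(a,b)\in\mathbb R^N\times\mathbb R^{N+r}$. The coordinates of $a$ are always available, and $b_i$ is available in round $t$ when $i\le t+r$. Let

$$
h=\max_{1\le s\le N}h_s,\qquad h_s(a,b)=a_s-\mu\sum_{i\le s}b_i-2\mu\sum_{i>s+r}b_i.
$$

Each piece has squared gradient norm at most $1+4\mu^2N\le4$.

We claim that the oracle can return $w_t+[\nabla h_t]_{S_t}$ in round $t$, and that $w_t$ then has coordinates

$$
a_s=-\frac{\mathbf 1\{s<t\}}t,\qquad b_i=\frac{\mu(t-i)_+}t.
$$

This formula holds for $t=1$. At such a point, $h_s=h_t$ for $s\ge t$. For $s<t$, treating coordinates beyond the last as zero,

$$
h_s-h_t\le-\frac1t+\mu\sum_{s<i\le s+r}(b_i-b_{i+r})\le\frac{\mu^2r^2-1}t<0.
$$

So $\nabla h_t$ is a subgradient of $h$ at $w_t$, and the update gives the formula for $t+1$. At the final iterate,

$$
f(w_N)\ge\sum_{i\le N}\left(\frac{b_i^2}2-\mu b_i\right)=\frac{\mu^2}2\sum_{i\le N}\left(\frac{i^2}{N^2}-1\right)\ge-\frac{\mu^2N}3.
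$$

For a comparator in round $t$, take $b_i=\mu$ for $i\le t+r$ and $a_s=-\mu^2r$ for $|s-t|<r$, with all other coordinates zero. For every $s$,

$$
h_s=a_s-\mu^2\big(\min\{s,t+r\}+2(t-s)_+\big)\le-\mu^2(t+r).
$$

Adding the regularizer yields

$$
f_t^\star\le-\frac{\mu^2(t+r)}2+\mu^4r^3=-\frac{\mu^2t}2-\frac{\mu^2r}4.
$$

Finally, $\sum_tp_t\,t=\dfrac{N(2T+7)}{3(T+5)}\ge\dfrac{2N}3-1$. Combining the last three estimates,

$$
\mathcal E_p(w_{T+1})\ge\frac{\mu^2(r-2)}4=\frac{\sqrt T-2}{16T}.\qquad∎
$$
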